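# The Price of Frozen Archives: Exact Diversity Exponents for Score-Based Prompt Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware routers such as DAK-UCB choose among $G$ generative models by scoring each prompt–model pair by its average kernel similarity to an archive of outputs. Regret bounds show that these scores can be learned, but leave open how much diversity they can deliver. We answer this question for the joint Rényi kernel entropy (JRKE), on finite prompt sets, for routers that receive exact scores and tell prompts apart only through them.

Suppose that the best policy is at most $\kappa$ times as diverse as uniform routing, and that the router builds its archives in $R$ stages. For fixed $R$ and $G\ge2$, we prove that the optimal worst-case approximation ratio is $\Theta(\kappa^{\gamma(R,G)})$, where $\gamma(R,G)$ is the value of an explicit piecewise-linear program. One stage, which covers the benchmark policy of DAK-UCB, gives exponent $1/2$. Two models give $2^{-R}$. With $G>R$ models, the exponents are $1/2,\,1/3,\,5/21,\,11/63,\dots$, of order $(3/4)^R$, and a parameter-free router attains them. For fixed $G$ and $\epsilon$, it follows that $\Theta(\log\log\kappa)$ stages are necessary and sufficient for ratio $1+\epsilon$.

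## 1 Introduction

When several generative models are available, the choice of a model for each prompt affects the diversity of the whole collection of outputs. Jafari and Farnia (2026) measure this diversity by the JRKE score, which acts as an effective number of prompt–output modes. Their DAK-UCB algorithm learns a score $D_g(t)$, the average similarity between the response of model $g$ to prompt $t$ and that model's other responses. Their mixture variant uses a matrix $M(t)$ of cross-model similarities. For a phased variant with frozen archives, they give a regret bound against the policy that optimizes the score separately at each prompt.

However, JRKE couples the prompts. A model may look repetitive at one prompt only because its output resembles responses that a good router would never request. One can respond by rebuilding the archive from a better policy and scoring again. Each such stage requires new generations and a new score function, so we ask how much diversity $R$ stages can secure.

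We remove estimation error and give the router exact scores. The natural parameter is the *headroom* $\kappa$, the ratio of the optimal JRKE to that of uniform routing. With equal fidelities, the benchmark of DAK-UCB secures the geometric mean of these two values, up to a factor $G^2$. No rule based on $M(t)$ improves this exponent.

Further stages help at a doubly exponential rate, and the rate depends on the number of models. After two stages, the optimal worst-case loss is of order $\kappa^{1/4}$ with two models and $\kappa^{1/3}$ with three. For routers that distinguish prompts only through exact scores, our contributions are:

- A square-root law for one stage, with a four-prompt example that satisfies the assumptions of Jafari and Farnia (Proposition 1).
- Lower and upper bounds with the same exponent for every $R\ge1$ and $G\ge2$ (Theorem 1), with closed forms for $G=2$ and $G>R$ (Theorem 2).
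- A parameter-free router that also handles fidelity, and a tight $\Theta(\log\log\kappa)$ stage complexity for fixed $G$ and accuracy (Theorem 3, Corollary 1).

We also extend the lower bound to routers that use prompt identities freely, when the scores have arbitrarily small adversarial errors (Proposition 2).

## 2 Related Works

**Online selection of generative models.** Hu et al. (2025) route prompts by fidelity. Rezaei et al. (2025) and Dibaei Nia and Farnia (2026) learn prompt-free mixtures for diversity scores such as RKE (Jalali et al., 2023). The closest work is Jafari and Farnia (2026), from which we take JRKE, the scores and the frozen archives. They bound the error of their mixture proxy for policies that vary slowly between similar prompts. We compare with all policies. To our knowledge, the trade-off between stages and JRKE has not been studied.

**Concave rewards and limited adaptivity.** Agrawal and Devanur (2014) and Do et al. (2022) give additive guarantees for bandits with concave objectives. Our objective is the reciprocal of a mode count, so an additive error is informative only once it falls below that reciprocal. Batched bandits also exhibit a $\log\log$ number of stages (Perchet et al., 2016). There the cause is sampling noise, which our main model does not have.

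**Local and width-independent optimization.** Assadi et al. (2020) approximate distributed load balancing in all $\ell_p$ norms in polylogarithmically many rounds. Diakonikolas et al. (2022) give multiplicative guarantees for nonnegative least squares with nonnegative data. Diakonikolas and Kornowski (2026) prove matrix–vector lower bounds for packing and covering programs. These works have different constraints or access models.

Our lower bound uses the indistinguishability principle of Kuhn et al. (2016). It is also related to colour refinement, which preserves the optima of linear and convex quadratic programs when run to stability (Grohe et al., 2014; Chen et al., 2024). We determine the loss when refinement by scores stops after $R$ steps.

## 3 Preliminaries

### 3.1 Notations and Definitions

An *instance* consists of a finite prompt set $\mathcal T$ with a fully supported distribution, $G\ge2$ models $P_g(\cdot\mid t)$, and normalized positive semidefinite kernels $k_{\mathcal T},k_{\mathcal X}$. None of our bounds depends on $|\mathcal T|$. Put

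$$K(t,g;t',g')=k_{\mathcal T}(t,t')^2\,\mathbb E\big[k_{\mathcal X}(x,x')^2\big],$$

where $x\sim P_g(\cdot\mid t)$ and $x'\sim P_{g'}(\cdot\mid t')$ are independent. This matrix is positive semidefinite and has entries in $[0,1]$. For real functions $v,w$ on $\mathcal T\times[G]$, write

$$\langle v,w\rangle=\mathbb E_t\sum_g v(t,g)w(t,g),\qquad (Kw)(t,g)=\langle K(t,g;\cdot),w\rangle,\qquad \|w\|_K^2=\langle w,Kw\rangle .$$

Products, quotients and powers of functions are pointwise.

A *policy* $\alpha$ gives each prompt a probability vector over the models. Its cost is

$$C(\alpha)=\|\alpha\|_K^2=1/\mathrm{JRKE}(\alpha).$$

Let $\alpha^*$ be a minimizer, with cost $C^*$, which we assume is positive. Let $C_{\rm unif}$ be the cost of uniform routing. The *headroom* is $C_{\rm unif}/C^*$. It never exceeds the optimal JRKE.

### 3.2 Archives and Score-Based Routers

An *archive* is a weight function $w\ge0$, and $Kw$ is its *score table*. Up to normalization, $(Kw)(t,g)$ is the mean similarity of a fresh response of $g$ to $t$ with a large sample drawn with weights $w$. We also allow signed $w$, as a difference of two archives.

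**Definition 1.** An *$R$-stage score-based router* chooses finitely many archives in each of $R$ stages, receives their score tables at the end of that stage, and finally outputs a policy. Two prompts whose scores have all agreed so far must receive the same weights in every new archive and in the final policy.

Let $\rho(R,G,\kappa)$ be the infimum, over these routers, of the worst-case ratio $C(\alpha)/C^*$ on instances with headroom at most $\kappa$. Equivalently, $\rho$ is the factor lost in JRKE.

Let $\mathbf 1_h$ be the archive that sends every prompt to model $h$. The population scores of Jafari and Farnia are

$$M_{gh}(t)=(K\mathbf 1_h)(t,g),\qquad D_g(t)=M_{gg}(t).$$

Thus, with equal fidelities, the policies targeted by DAK-UCB and Mixture-DAK-UCB use one stage. An implementation that updates its archive after every generation has no fixed bound on its number of stages.

## 4 Diversity Attainable with Frozen Archives

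### 4.1 One Stage: A Square-Root Law

**Proposition 1.**

(a) On every instance, a policy that picks a minimizer of $D_g(t)$ at each prompt has cost at most $G^2\sqrt{C^*C_{\rm unif}}$.

(b) For every $\epsilon\in(0,1/2]$, there is an instance with two models and four prompts whose optimal JRKE is at least $8/\epsilon^2$, while every policy that depends on $t$ only through $M(t)$ has JRKE at most $64/\epsilon$. Both functions $D_g$ have norm at most $1$ in the RKHS of $k_{\mathcal T}$.

In particular, zero regret against the DAK-UCB benchmark is compatible with producing only the square root of the attainable number of modes. The proof is in Appendix A.

### 4.2 The Exact Exponent for Several Stages

Consider real variables $\sigma_r(g)$ and $\nu_r(g)$, for $r\in[R]$ and $g\in[G]$. Set

$$e_0(g)=1,\qquad e_r(g)=\sigma_r(g)+\max_{h\ne g}\nu_r(h).$$

Call $(\sigma,\nu)$ *feasible* if both sequences are nonincreasing in $r$ for each $g$, and

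$$e_1(g)\le1,\qquad \sigma_r(g)+\nu_r(g)\le \tfrac12e_{r-1}(g)\qquad\text{for all }r,g. \tag{1}$$

The *value* of a feasible point is $\min_g e_R(g)$. Let $\gamma(R,G)$ be the supremum of these values. The zero point is feasible and $e_r(g)$ is nonincreasing in $r$, so $0\le\gamma(R,G)\le1$.

To interpret the program, consider a group of prompts that $r$ stages have not separated. Those whose correct model is $h$ have mass $\kappa^{\nu_r(h)}$, and all have score $\kappa^{\sigma_r(g)}$ for model $g$. Sending the whole group to $g$ can cost $\kappa^{e_r(g)}$ times the optimum. The factor $1/2$ in (1) comes from the Cauchy–Schwarz inequality.

**Theorem 1.** For all $R\ge1$, $G\ge2$ and $\kappa>1$,

$$\frac{\kappa^{\gamma(R,G)}}{8G^2R^3}\;\le\;\rho(R,G,\kappa)\;\le\;22\,G^3R^4\,\kappa^{\gamma(R,G)} .$$

The lower bound holds even for randomized score-based routers that know the instance. The upper bound uses one archive per stage and requires only $R$, $G$ and $\kappa$.

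Thus extra archives within a stage do not improve the exponent. The two bounds are proved in Appendices B and C. To evaluate the program, define

$$\bar\gamma_R=\prod_{r=0}^{R-1}\frac{3\cdot2^r-2}{4\cdot2^r-2}.$$

**Theorem 2.** The exponent $\gamma(R,G)$ is nondecreasing in $G$. Moreover:

(a) $\gamma(R,2)=2^{-R}$.

(b) $\gamma(R,3)\ge\frac25(3/5)^R$.

(c) $\gamma(R,G)=\bar\gamma_R$ for all $G\ge R+1$, and $\frac12(3/4)^R\le\bar\gamma_R\le(3/4)^R$.

The proof is in Appendix E. Part (b) shows that a third model already changes the rate of decay.

Definition 1 makes exact ties matter. The next result shows that the lower bound survives without that restriction if the scores have any finite precision.

**Proposition 2.** Fix $R,Q\ge1$, $G\ge2$, $\kappa>1$ and $\tau>0$. Consider a randomized $R$-stage router that knows the prompt distribution and $k_{\mathcal T}$, and sees the models only through score tables. It may use prompt identities arbitrarily, and it submits at most $Q$ archives with values in $[0,1]$ per stage. There are an instance with headroom at most $\kappa$ and answers with entrywise error at most $\tau C^*$ for which, with probability at least $0.99$,

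$$\frac{C(\alpha)}{C^*}\ge\frac{\kappa^{\gamma(R,G)}}{17G^2R^3}.$$

### 4.3 A Parameter-Free Router with Fidelity

Let $\ell(t,g)\ge0$ be a known fidelity loss, which the router may use as an additional score. For $\lambda>0$, define

$$\mathcal L(\alpha)=\langle\ell,\alpha\rangle+\lambda C(\alpha),$$

and let $\mathcal L^*$ be its minimum over policies.

> **Algorithm 1: Square-root reweighting**
>
> 1. Set $w_1\equiv1$ and $u_0\equiv\infty$.
> 2. For $r=1,\dots,R$:
>    - Obtain $s_r=\ell+\lambda Kw_r$ and form the prices $p_r=s_r/w_r$.
>    - Set $u_r(t)=\min\{2u_{r-1}(t),\ \min_g p_r(t,g)\}$.
>    - Set $w_{r+1}(t,g)=\sqrt{u_r(t)/p_r(t,g)}$.
> 3. Route $t$ to the model $g$ of a pair $(k,g)$ that minimizes $2^{R-k}p_k(t,g)$.
>
> Ties are broken in a fixed order. If $u_r(t)=0$, the prompt keeps its zero-price model and has $w=u=0$ in all later stages.

The update resembles the square-root iteration for symmetric matrix scaling (Knight et al., 2014), here with targets $u_r$ that change between stages.

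**Theorem 3.** Suppose that uniform routing has loss at most $\kappa\mathcal L^*$.

(a) Algorithm 1 returns a deterministic policy with loss at most $16G\,\kappa^{\bar\gamma_R}\mathcal L^*$.

(b) Given $\kappa\ge4$ and $\epsilon\in(0,1]$, a score-based router attains loss at most $(1+\epsilon)\mathcal L^*$ in $\lceil\log_{4/3}\log_2\kappa\rceil+O(G^{3/2}\epsilon^{-5/2})$ stages.

The proof is in Appendix D. By Theorems 1 and 2, the exponent in (a) is optimal whenever $G>R$.

**Corollary 1.** Fix $G\ge2$ and $c>1$. As $\kappa\to\infty$, the least $R$ with $\rho(R,G,\kappa)\le c$ lies between $(1-o(1))\log_2\log\kappa$ and $\log_{4/3}\log\kappa+O(1)$.

## 5 Numerical Values

The following exponents are exact values from Theorem 2. We report no experiments.

| Stages $R$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $G=2$ | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 |
| $G\ge R+1$ | 1/2 | 1/3 | 5/21 | 11/63 | 253/1953 |

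## 6 Conclusion

Better estimates of the DAK-UCB scores cannot remove their worst-case square-root loss in JRKE. Rebuilding the archive removes it, and Theorem 1 gives the exact exponent after each stage. Our lower bounds concern access through averaged scores and do not cover routers that inspect individual outputs. Our upper bounds assume exact scores. Their sample complexity remains open, as does a closed form for $\gamma(R,G)$ when $3\le G\le R$.

## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. arXiv:1402.5758, 2014.
- S. Assadi, A. Bernstein and Z. Langley. Improved bounds for distributed load balancing. DISC, 2020.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sciences, 2009.
- Z. Chen, X. Chen, J. Liu, X. Wang and W. Yin. Expressive power of graph neural networks for (mixed-integer) quadratic programs. arXiv:2406.05938, 2024.
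- J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
- J. Diakonikolas, C. Li, S. Padmanabhan and C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. arXiv:2203.03808, 2022.
- B. Dibaei Nia and F. Farnia. Mixture-Greedy for online generative model selection. arXiv:2603.21716, 2026.
- V. Do, E. Dohmatob, M. Pirotta, A. Lazaric and N. Usunier. Contextual bandits with concave rewards, and an application to fair ranking. arXiv:2210.09957, 2022.
- M. Grohe, K. Kersting, M. Mladenov and E. Selman. Dimension reduction via colour refinement. ESA, 2014.
- X. Hu, H. Leung and F. Farnia. PAK-UCB contextual bandit: an online learning approach to prompt-aware selection of generative models and LLMs. ICML, 2025.
- D. Jafari and F. Farnia. DAK-UCB: Diversity-aware prompt routing for LLMs and generative models. ICLR, 2026. arXiv:2603.23140.
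- M. Jalali, C. T. Li and F. Farnia. An information-theoretic evaluation of generative models in learning multi-modal distributions. NeurIPS, 2023.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- P. Knight, D. Ruiz and B. Uçar. A symmetry preserving algorithm for matrix scaling. SIAM J. Matrix Analysis and Applications, 2014.
- F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. J. ACM, 2016.
- D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. NIPS, 2000.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
- P. Rezaei, F. Farnia and C. T. Li. Be more diverse than the most diverse: optimal mixtures of generative models via Mixture-UCB bandit algorithms. ICLR, 2025.

## Appendix A. A Basic Inequality and Proof of Proposition 1

Since $K$ has nonnegative entries, $0\le y\le w$ implies $\|y\|_K\le\|w\|_K$. We also use the following standard majorization, which underlies the updates of Lee and Seung (2000).

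**Lemma 1.** If $w\ge0$ and the real function $y$ vanishes wherever $w$ does, then $\|y\|_K^2\le\langle y^2,Kw/w\rangle$, with the sum taken over the support of $w$.

*Proof.* For $i,j$ in that support, $y_iy_j\le\frac12(y_i^2w_j/w_i+y_j^2w_i/w_j)$. Multiply by $K_{ij}\ge0$ and by the prompt probabilities, and sum. ∎

**Proof of Proposition 1(a).** Let $y_g$ be the part of the policy that uses model $g$. Apply Lemma 1 with $w=\mathbf 1_g$, and note that $D_g(t)\le(K\mathbf 1)(t,g)$, where $\mathbf 1$ is the all-ones archive. The cost is at most

$$G\sum_g\|y_g\|_K^2\le G\,\mathbb E_t\min_gD_g(t)\le G\langle\alpha^*,K\mathbf 1\rangle\le G^2\sqrt{C^*C_{\rm unif}}.\qquad∎$$

**Proof of Proposition 1(b).** Take four equally likely prompts $f_1,f_2,h_1,h_2$. Let $k_{\mathcal T}=1/\sqrt2$ on distinct prompts and $k_{\mathcal X}(x,x')=\mathbb 1\{x=x'\}$. Write $\bar g=3-g$ and $b=\sqrt{\epsilon/2+\epsilon^2}$. Model $g$ has two special outputs $o_g,o_g'$ of its own. It emits:

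- $o_g$ with probability $1$ on $f_g$;
- $o_g$ with probability $\epsilon$ on $h_g$;
- $o_g'$ with probability $b$ on $h_{\bar g}$.

Otherwise it emits a uniform point of $[0,1]$, which collides with any independent output with probability zero.

Then $M(h_1)=M(h_2)=(b^2/4)I$. A policy that uses the same mixture $(a,1-a)$ at $h_1$ and $h_2$ costs at least

$$\frac{b^2}{16}\big(a^2+(1-a)^2\big)\ge\frac{\epsilon}{64}.$$

The policy $f_g\mapsto\bar g$, $h_g\mapsto g$ costs $\epsilon^2/8$.

Finally, the four values of $D_g$ are at most $5/16,\,0,\,1/8,\,1/8$, so their squares sum to less than $0.13$. The prompt kernel matrix has least eigenvalue $1-1/\sqrt2>0.29$. This gives the norm bound. ∎

## Appendix B. The Lower Bounds

The lower bound of Theorem 1 is trivial for $\kappa<4$, since $\rho\ge1$. Fix a feasible point with value $\gamma'$ and a real number $n\ge1$. We build an instance with headroom at most $4n$.

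### B.1 Construction

The prompts are pairs $(k,h)$ with $0\le k\le R$ and $h\in[G]$. We call $k$ the *level*. The mass of $(k,h)$ is $m_{k,h}=n^{\nu_k(h)}$, where $\nu_0:=\nu_1$. We leave masses and kernels unnormalized, since common factors cancel in cost ratios. Let $B_r$ be the set of prompts of level at least $r$, and let $m(B_r)$ be its mass.

Different models will have disjoint outputs, so it suffices to specify a matrix $A^g$ on prompts for each model $g$. Fix $g$ and suppress it from the notation. Call $(k,h)$ *good* if $h=g$ and *bad* otherwise. Set

$$\pi_k=n^{\sigma_k(g)}\ \ (1\le k\le R),\qquad \pi_{R+1}=0,\qquad \mu_k=\sum_{h\ne g}m_{k,h}.$$

For $0\le r<R$, define $L_r>0$ by

$$L_r^2=n^{e_r}+\pi_{r+1}m_{r+1,g}+(\pi_{r+1}-\pi_{r+2})\,m(B_{r+2}).$$

Give prompt $i$ the nonnegative features

$$F_{i,r}=\frac1{L_r}\begin{cases} n^{e_r}/\mu_r & i\text{ is bad and has level }r,\\ \pi_{r+1} & i\text{ is good and has level }r+1,\\ \pi_{r+1}-\pi_{r+2} & i\in B_{r+2},\\ 0&\text{otherwise.}\end{cases}$$

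The choice of $L_r$ ensures that

$$\sum_im_iF_{i,r}=L_r. \tag{2}$$

For a bad prompt $i$ of level $k$, put $\xi_i=\pi_k-n^{e_k}/\mu_k$ if $1\le k<R$, and $\xi_i=\pi_R$ if $k=R$. Put $\xi_i=0$ for all other prompts. These numbers are nonnegative, because $n^{e_k}=\pi_k\max_{h\ne g}m_{k,h}\le\pi_k\mu_k$. With $\eta=GR^3/m(B_0)$, define

$$A^g=FF^\top+\operatorname{diag}(d),\qquad d_i=\frac{\xi_i+\eta}{m_i}>0 .$$

**Lemma 2.** For every sufficiently small $\delta\ge0$, a positive multiple of $\bigoplus_gA^g$ is the matrix $K$ of an instance with finitely many outputs, $k_{\mathcal X}(x,x')=\mathbb 1\{x=x'\}$, and $k_{\mathcal T}=\sqrt{1-\delta}$ on distinct prompts.

*Proof.* Take $\delta$ so small that $d_i':=d_i-\frac{\delta}{1-\delta}\sum_rF_{i,r}^2>0$ for every prompt and model. On prompt $i$, let model $g$ emit an output $o_{g,r}$ with probability $\sqrt{c/(1-\delta)}\,F_{i,r}$. Choose one $c>0$ so small that these probabilities always sum to at most $1/2$ and that $cd_i'\le1/4$.

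Spread the remaining probability over outputs private to $(i,g)$, so that the squares of their probabilities sum to $cd_i'$. This is possible by continuity. One output gives a sum of at least $1/4$, while many equally likely outputs give an arbitrarily small sum. The resulting entries of $K$ are $cA^g_{ij}$, both on and off the diagonal. ∎

For $\delta>0$ the prompt kernel matrix is invertible. Hence every $D_g$ lies in its RKHS, as Jafari and Farnia assume.

### B.2 Indistinguishability

**Lemma 3.** Let $0\le r<R$. If $w(\cdot,g)$ is constant on $B_r$ for every $g$, then $(Kw)(\cdot,g)$ is constant on $B_{r+1}$ for every $g$.

*Proof.* Fix $g$. The function $w(\cdot,g)$ is a linear combination of the constant function and indicators of prompts of level less than $r$. We treat these separately.

For the constant function, let $i$ have level $k\ge1$. By (2),

$$\sum_jA^g_{ij}m_j=\sum_aF_{i,a}L_a+\xi_i+\eta.$$

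The features $a\le k-2$ contribute $\pi_1-\pi_k$. If $i$ is good, feature $k-1$ contributes $\pi_k$. If $i$ is bad, feature $k$ (when $k<R$) and $\xi_i$ together contribute $\pi_k$. So the total is $\pi_1+\eta$ throughout $B_1$.

Now let $j$ have level $k<r$. Its features vanish at indices above $k$, and all prompts in $B_{k+2}$ have the same features at indices up to $k$. Therefore $A^g_{ij}$ is constant over $i\in B_{k+2}$, and this set contains $B_{r+1}$. ∎

The first-stage archives of a score-based router are constant on $B_0$. By induction, all scores from the first $r$ stages are constant on $B_r$. The final policy is therefore constant on $B_R$.

### B.3 Costs and the Lower Bound in Theorem 1

*The router.* Suppose that a policy uses the mixture $(\alpha_g)_g$ throughout $B_R$. The terms $\xi_i$ at level $R$ alone give

$$C(\alpha)\ge\sum_g\alpha_g^2\,n^{\sigma_R(g)}\sum_{h\ne g}m_{R,h}\ge\sum_g\alpha_g^2\,n^{e_R(g)}\ge\frac{n^{\gamma'}}G. \tag{3}$$

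*The optimum.* Route each $(k,h)$ to $h$, so that every model serves only its good prompts. Masses are nonincreasing in the level. By (1), the total weight on feature $r$ of model $g$ is at most

$$\frac{R\,\pi_{r+1}m_{r+1,g}}{L_r}\le R\,n^{\sigma_{r+1}(g)+\nu_{r+1}(g)-e_r(g)/2}\le R.$$

The features thus cost at most $GR^3$. The terms $\eta$ cost $GR^3$, and the terms $\xi_i$ cost nothing. Conversely, every policy pays at least $\eta\,m(B_0)/G=R^3$. Hence

$$R^3\le C^*\le2GR^3. \tag{4}$$

*Uniform routing.* By (1) and $e_k\le1$, we have $\pi_km_{k,h}\le n$ for every $k\ge1$ and every $h$. It follows that

$$L_r^2\le n+\pi_{r+1}m(B_{r+1})\le2RGn,\qquad \sum_im_i\xi_i\le RGn.$$

Thus $m^\top A^gm\le2R^2Gn+RGn+GR^3\le4GR^3n$. Summing over $g$ and dividing by $G^2$ gives $C_{\rm unif}\le4R^3n$. By (4), the headroom is at most $4n$.

Take $n=\kappa/4$. Since $\gamma'\le1$, (3) and (4) give a ratio of at least $\kappa^{\gamma'}/(8G^2R^3)$. Taking the supremum over feasible points proves the lower bound. ∎

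### B.4 Proof of Proposition 2

We hide the prompts among many copies, as in statistical query arguments (Kearns, 1998). The claim is trivial for $\kappa<8$. Otherwise take the instance above with $n=\kappa/8$ and $\delta=0$. Its headroom is at most $\kappa/2$, and policies constant on $B_R$ have ratio at least $\kappa^{\gamma'}/(16G^2R^3)$. Call its prompts *types*, and let $P$ be their distribution.

Create $N$ equally likely prompts with independent hidden types $\vartheta_i\sim P$. Each prompt has the output distributions of its type, and $k_{\mathcal T}\equiv1$. For a function $w$ on the new instance, set

$$\hat w(j,g)=\frac1{NP(j)}\sum_i\mathbb 1\{\vartheta_i=j\}\,w(i,g).$$

Its true score at $(i,g)$ is $(K\hat w)(\vartheta_i,g)$, and its cost is $\|\hat w\|_K^2$. As $N\to\infty$, the type frequencies converge in probability to $P$. The optimal and uniform costs therefore converge to those of the original instance.

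Let $\mathcal F_r$ record the router's randomness and, for each $i$, either the type $\vartheta_i$ if it lies outside $B_r$, or only the fact that $\vartheta_i\in B_r$. Suppose that $w$ is $\mathcal F_r$-measurable with values in $[0,1]$. Then $\bar w=\mathbb E[\hat w\mid\mathcal F_r]$ is constant on $B_r$, where it equals

$$\frac1{NP(B_r)}\sum_{i:\,\vartheta_i\in B_r}w(i,g).$$

The types are conditionally independent, so $\mathbb E(\hat w(j,g)-\bar w(j,g))^2\le1/(NP(j)^2)$.

At stage $r+1$, answer the archive $w$ with the table $(K\bar w)(\vartheta_i,g)$. By Lemma 3, this table is $\mathcal F_{r+1}$-measurable. By induction, the archives of stage $r+1$ are indeed $\mathcal F_r$-measurable, and the final policy $\alpha$ is $\mathcal F_R$-measurable.

Apply Chebyshev's inequality to the at most $RQ+1$ functions involved. With probability tending to one, every answer is within tolerance, the headroom is at most $\kappa$, and $C(\alpha)=\|\bar\alpha\|_K^2+o(1)$. (If an answer would violate the tolerance, give the true table instead.) On $B_R$, the function $\bar\alpha$ is a constant vector whose entries sum to $1+o(1)$, so (3) holds up to a factor $1-o(1)$. Take $\gamma'$ close to $\gamma(R,G)$ and $N$ large. Averaging over the types yields one fixed instance with the stated property. ∎

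## Appendix C. The Upper Bound in Theorem 1

Put $\Theta=\kappa^{\gamma(R,G)}\ge1$ and $w_1\equiv\kappa^{-1/2}$. Initially every prompt is *active*. At stage $r$, obtain $s_r=Kw_r$. At each active prompt, put $v_0(t)=\kappa^{-1/2}\max_gs_1(t,g)$ and compute

$$p_r=\min_{k\le r}\frac{s_k}{w_k},\qquad v_r=\max\{v_0,s_1,\dots,s_r\},\qquad q_r(t,g)=\min_{h\ne g}v_r(t,h).$$

If $p_r(t,g)\le\Theta q_r(t,g)$ for some $g$, assign $t$ to the first such $g$. The prompt becomes inactive and has weight zero in later archives. Otherwise set $w_{r+1}=\sqrt{q_r/p_r}$ at $t$.

A prompt that remains active has $p_r>0$, hence $v_0>0$ and $0<w_{r+1}<1$. The router is therefore well defined, and it is score-based.

*Every prompt is assigned.* Suppose that $t$ is still active after stage $R$. Set

$$\sigma_r(g)=\log_\kappa p_r(t,g),\qquad \nu_r(g)=-\log_\kappa v_r(t,g).$$

Both are finite and nonincreasing in $r$. For $0\le r\le R$ we have $\kappa^{e_r(g)}=w_{r+1}(t,g)^{-2}$. The bound $q_1\ge v_0\ge p_1/\kappa$ gives $e_1\le1$. The bounds $p_r\le s_r/w_r$ and $v_r\ge s_r$ give $p_r/v_r\le1/w_r$, which is the second condition in (1). So the point is feasible. But $p_R>\Theta q_R$ for every $g$, so its value exceeds $\gamma(R,G)$, a contradiction.

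*The archives have small norm.* Let $g^*(t)$ maximize $\alpha^*(t,\cdot)$, and let $\beta$ be the corresponding deterministic policy. Put $\Lambda=G\sqrt{C^*}$. Since $\beta\le G\alpha^*$, we have $\|\beta\|_K\le\Lambda$. The headroom bound gives $\|w_1\|_K\le\Lambda$. Define

$$W=\max\Big\{1,\ \max_{r\le R}\frac{\|w_r\|_K}{\Lambda}\Big\},\qquad \bar v(t)=v_0(t)+\sum_{r=1}^Rs_r(t,g^*(t)).$$

By Cauchy–Schwarz,

$$\mathbb E\bar v\le\|w_1\|_K^2+\sum_r\langle\beta,Kw_r\rangle\le(1+RW)\Lambda^2. \tag{5}$$

At an active prompt, every $g\ne g^*(t)$ satisfies

$$q_r(t,g)\le v_r(t,g^*(t))\le\bar v(t). \tag{6}$$

Split $w_{r+1}(1-\beta)$ into at most $R$ parts, according to the stage that attains the minimum in $p_r$. Lemma 1 applied to each part, followed by (6), gives

$$\|w_{r+1}(1-\beta)\|_K^2\le R\,\langle w_{r+1}^2(1-\beta),p_r\rangle\le RG\,\mathbb E\bar v.$$

Also $\|w_{r+1}\beta\|_K\le\Lambda$. Therefore

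$$W\le1+\sqrt{RG(1+RW)}\le3R\sqrt{GW}.$$

Thus $W\le9R^2G$, and (5) gives $\mathbb E\bar v\le10R^3G\Lambda^2$.

*The output has small cost.* Let $\hat\alpha$ be the final policy. By (6), each pair used by $\hat\alpha(1-\beta)$ had price at most $\Theta\bar v(t)$ when it was assigned. The same splitting gives $\|\hat\alpha(1-\beta)\|_K^2\le R\Theta\,\mathbb E\bar v$. Hence

$$C(\hat\alpha)\le2\Lambda^2+2R\Theta\,\mathbb E\bar v\le22R^4G^3\,\Theta\,C^*.\qquad∎$$

## Appendix D. Analysis of Square-Root Reweighting

In this appendix $\alpha^*$ minimizes $\mathcal L$, and we extend $\mathcal L$ to all functions by the same formula. Put $\theta_r=2-2^{1-r}$ and $\bar\gamma_0=1$. Then

$$\theta_{r+1}=1+\frac{\theta_r}2,\qquad \bar\gamma_{r+1}=\bar\gamma_r\,\frac{1+\theta_r}{2+\theta_r}. \tag{7}$$

### D.1 Proof of Theorem 3(a)

Let $U_r=\mathbb Eu_r$. Since $u_r\le p_r$, all weights are at most $1$. Lemma 1 gives

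$$\lambda\|w_{r+1}\|_K^2\le\langle w_{r+1}^2,p_r\rangle=GU_r. \tag{8}$$

Write the output as $\hat\alpha=\sum_ky_k$, where $y_k$ contains the prompts whose minimizing pair comes from stage $k$. On the support of $y_k$ we have $2^{R-k}p_k=u_R$. For any real function $a(t)$, Cauchy–Schwarz and Lemma 1 give

$$\|a\hat\alpha\|_K^2\le2\sum_k2^{R-k}\|ay_k\|_K^2\le2\sum_k2^{R-k}\langle a^2y_k,Kw_k/w_k\rangle .$$

Since $p_k\ge\ell+\lambda Kw_k/w_k$, we obtain

$$\lambda\|a\hat\alpha\|_K^2\le2\,\mathbb E[a^2u_R],\qquad\text{and}\qquad \mathcal L(a\hat\alpha)\le2\,\mathbb E[au_R]\ \text{ if }0\le a\le1. \tag{9}$$

In particular $\mathcal L(\hat\alpha)\le2U_R$. Stopping the algorithm earlier shows that $\mathcal L^*\le2U_r$ for every $r$.

Let $S_r=\langle\alpha^*,s_r\rangle$. By Cauchy–Schwarz,

$$S_r^2\le\big(\langle\ell,\alpha^*\rangle+\lambda\|\alpha^*\|_K\|w_r\|_K\big)^2\le\mathcal L^*\big(\mathcal L^*+\lambda\|w_r\|_K^2\big).$$

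Using $\lambda\|w_1\|_K^2\le G^2\kappa\mathcal L^*$, (8) and $G\ge2$, we get

$$S_1\le2G\mathcal L^*\sqrt\kappa,\qquad S_{r+1}^2\le2G\mathcal L^*U_r. \tag{10}$$

The potential is a weighted geometric mean of prices:

$$z_r=p_r^{1/\theta_r}u_r^{1-1/\theta_r},\qquad Z_r=\langle\alpha^*,z_r\rangle,$$

with $z_r=0$ wherever $u_r=0$. We have $z_r\ge u_r$, so $U_r\le Z_r$. Also $Z_1\le S_1$. Where $u_{r+1}>0$, the updates give

$$z_{r+1}^{\theta_{r+1}}=p_{r+1}u_{r+1}^{\theta_r/2}\le s_{r+1}\sqrt{p_r/u_r}\,(2u_r)^{\theta_r/2}=s_{r+1}(2z_r)^{\theta_r/2}.$$

The resulting bound on $z_{r+1}$ is trivial elsewhere. Hölder's inequality and (7) yield

$$Z_{r+1}^{\theta_{r+1}}\le S_{r+1}(2Z_r)^{\theta_r/2}.$$

Set $\zeta_r=Z_r/(2G\mathcal L^*)$. Squaring and using (10), we obtain

$$\zeta_1\le\sqrt\kappa,\qquad \zeta_{r+1}^{2+\theta_r}\le4\,\zeta_r^{1+\theta_r}.$$

By induction and (7), $\zeta_r\le4\kappa^{\bar\gamma_r}$. Therefore $\mathcal L(\hat\alpha)\le2Z_R\le16G\kappa^{\bar\gamma_R}\mathcal L^*$. ∎

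### D.2 Proof of Theorem 3(b)

Run Algorithm 1 with $R=\lceil\log_{4/3}\log_2\kappa\rceil$, and drop the subscript $R$. Each factor of $\bar\gamma_R$ is at most $3/4$, so $\kappa^{\bar\gamma_R}\le2$ and $U\le Z\le16G\mathcal L^*$.

Put $H=1152\,G/\epsilon^2$. Call $(t,g)$ *allowed* if $\hat\alpha$ uses it, or if $u(t)>0$ and $p(t,g)\le H^2u(t)$.

*The allowed pairs support a good policy.* Move the mass of $\alpha^*$ on disallowed pairs to the model chosen by $\hat\alpha$. Call the result $\tilde\alpha$, and let $a(t)$ be the mass moved. Where $u>0$, disallowed pairs satisfy $z\ge\sqrt{pu}\ge Hu$. Thus $\mathbb E[au]\le Z/H$, and (9) gives $\mathcal L(a\hat\alpha)\le\epsilon^2\mathcal L^*/36$. On nonnegative functions, $\sqrt{\mathcal L}$ is monotone and subadditive. Hence

$$\mathcal L(\tilde\alpha)\le(1+\epsilon/6)^2\mathcal L^*\le(1+\epsilon/2)\mathcal L^*.$$

*The restricted problem is well conditioned.* Prompts with $u=0$ have one allowed model and stay fixed. On the others, use the Euclidean norm $\|y\|_u^2=\langle y^2,u\rangle$. Split a function $y$ on allowed pairs into its part on the support of $\hat\alpha$ and the remainder. Applying (9) to the first part and Lemma 1 to the second gives

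$$\lambda\|y\|_K^2\le2H^2\|y\|_u^2.$$

So the gradient of $\mathcal L$ is $4H^2$-Lipschitz in this norm. The set of allowed policies has squared diameter at most $2U\le32G\mathcal L^*$.

We now use Theorem 4.4 of Beck and Teboulle (2009). For a convex function with $L$-Lipschitz gradient, $k$ accelerated projected gradient steps over a closed convex set of diameter $\Delta$, started in that set, give error at most $2L\Delta^2/(k+1)^2$. Here the error is at most $\epsilon\mathcal L^*/2$ after

$$k=O\big(H\sqrt{G/\epsilon}\big)=O(G^{3/2}\epsilon^{-5/2})$$

steps from $\hat\alpha$. The gradient at $y$ is $(\ell+2\lambda Ky)/u$, and the projection acts separately on each prompt. Each step is therefore one score-based stage. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

**Monotonicity.** Given a feasible point, add a model with $\sigma_r(G+1)=\sigma_r(1)$ and $\nu_r(G+1)=\min_{h\le G}\nu_r(h)$. The old values $e_r(g)$ do not change, and

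$$e_r(G+1)=\max\{e_r(1),\ \sigma_r(1)+\nu_r(1)\}.$$

The new model inherits (1) from model 1, and the value does not decrease.

**Part (a).** For $G=2$, summing (1) over $g$ gives

$$e_r(1)+e_r(2)\le\tfrac12\big(e_{r-1}(1)+e_{r-1}(2)\big).$$

So the value is at most $2^{-R}$. The point $\nu\equiv0$, $\sigma_r(g)=2^{-r}$ attains it.

**Part (b).** Let $c=3/5$. For a model $g$ and $r\ge0$, let $r^-\le r\le r^+$ be the nearest integers on either side that are congruent to $g$ modulo 3. Set

$$\nu_r(g)=\tfrac23c^{r^+},\qquad \sigma_r(g)=\tfrac23\cdot\tfrac17c^{r^-}.$$

Both are nonincreasing in $r$. The maximum $\max_{h\ne g}\nu_r(h)$ equals $\frac23c^{r+1}$ if $r\equiv g$, and $\frac23c^r$ otherwise. Temporarily define $e_0$ by the same formula as $e_r$. The second condition in (1) then reduces to

$$\tfrac17+c^3\le\tfrac12\big(\tfrac17+c\big)\quad(r\not\equiv g),\qquad \tfrac87c^3\le\tfrac12\big(\tfrac17+c^2\big)\quad(r\equiv g).$$

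Both inequalities hold. The temporary $e_0$ is at most $\frac23(1+c^{-2}/7)<1$, so the point is also feasible with $e_0=1$. Its value is at least $\frac23c^{R+1}=\frac25c^R$.

**Part (c).** Theorem 3(a) with $\ell=0$ gives $\rho\le16G\kappa^{\bar\gamma_R}$. Comparing this with the lower bound of Theorem 1 as $\kappa\to\infty$ shows that $\gamma(R,G)\le\bar\gamma_R$ for every $G$.

For the converse it suffices to take $G=R+1$. Define $f_r(x)=\bar\gamma_r+\theta_r(\bar\gamma_r-x)$, so that $f_0=1$. By (7), for $r\ge1$,

$$f_r(x)=\tfrac12f_{r-1}(x)+\bar\gamma_r-x,\qquad f_r(x)-f_{r-1}(x)=-x-\tfrac12\theta_{r-1}(\bar\gamma_r-x). \tag{11}$$

For model $g$, put $j=\min\{g,R\}$ and $x=\bar\gamma_j$. Define

$$\big(\sigma_r(g),\nu_r(g)\big)=\begin{cases}\big(\tfrac12f_{r-1}(x)-x,\ x\big)& r\le j,\\ (0,0)&r>j.\end{cases}$$

By the first identity in (11), $\sigma_r(g)=f_r(x)-\bar\gamma_r$ for $r\le j$. In particular $\sigma_j(g)=0$. By the second identity, $f_r(x)$ is nonincreasing for $r\le j$. So both sequences are nonincreasing.

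The maximum $\max_{h\ne g}\nu_r(h)$ equals $\bar\gamma_r$, except when $r=g<R$, where it equals $\bar\gamma_{r+1}$. Hence $e_r(g)=f_r(x)\le1$ for $r<j$, and $\bar\gamma_R\le e_r(g)\le1/2$ for $r\ge j$. The second condition in (1) holds with equality for $r\le j$, and trivially for $r>j$. The point is feasible and has value $\bar\gamma_R$.

Finally,

$$(4/3)^R\,\bar\gamma_R=\prod_{r=0}^{R-1}\Big(1-\frac1{6\cdot2^r-3}\Big).$$

The first factor is $2/3$, and the remaining subtracted terms sum to at most $2/9$. So the product lies between $14/27$ and $1$. ∎

**Proof of Corollary 1.** The upper bound is Theorem 3(b) with $\ell=0$. For the lower bound, suppose that $\rho(R,G,\kappa)\le c$ with $R\le\log_2\log\kappa$. Theorems 1 and 2 give

$$2^{-R}\log\kappa\le\log(8cG^2R^3)=O(\log\log\log\kappa).$$

Taking logarithms yields $R\ge(1-o(1))\log_2\log\kappa$. ∎
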